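# Adversarial Shifts in the Generative Setting: Invariance, Diffusion, and Directional Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** An adversary who moves covariates but keeps their labels changes the Bayes optimal model. Liang (2024) asked whether any invariance or equilibrium survives in this generative setting. We answer the question for the repeated game in which every round is an exact solution of Wasserstein adversarial training with an unrestricted learner. The invariant is the covariate distribution: for every loss and in every dimension, it moves by $O(\sqrt\gamma)$ over infinitely many rounds of stepsize $\gamma$. For smooth classification data on the torus, we determine the entire trajectory. Up to an $O(\gamma)$ error that is uniform in time, the Bayes optimal model diffuses over a fixed covariate distribution until labels and covariates become independent. Under the logistic loss, the accumulated worst-case perturbations have the same law, up to this error, as random Langevin noise that ignores the labels. Finally, under a nondegeneracy condition, the Bayes optimal model converges in direction to the spectral clustering function of the unlabeled data.

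## 1 Introduction

When an adversary moves a data point, its label can be treated in two ways. In the *discriminative* setting, the point receives a fresh label from a fixed conditional law $P(Y|X)$. The Bayes optimal model is then invariant, and serves as the equilibrium of the game. Liang (2024) analyzed this setting for linear models, and showed that the covariates converge in direction to the most informative design in regression and to an uninformative one in classification.

In the *generative* setting, the point carries its label along. This is the usual convention for adversarial examples. The label frequencies $P(Y)$ are fixed, the class distributions $P(X|Y)$ move, and each attack changes the model that the next attack will target. Liang (2024, Section 3) left open whether this process has an invariant or an equilibrium.

Our goal is the following.

> *Let a label-preserving adversary and an optimal learner play forever. Identify what is conserved, what law the Bayes optimal model obeys, and which classifier remains at the end.*

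We find that the two factors of the joint distribution exchange roles. Although the adversary only moves covariates, $P(X)$ is nearly conserved, while $P(Y|X)$ follows a diffusion equation determined by $P(X)$. This is a blessing for labels that follow the cluster structure of the data, since they decay most slowly. It is a curse for all other labels: the limiting decision boundary is typically dictated by the unlabeled data, and the unlabeled data show almost no trace of the attack.

### 1.1 Background and Literature Review

**One round of adversarial training.** Each round of our game is the Wasserstein-penalized problem of Sinha et al. (2018). For unrestricted classifiers, single rounds have been characterized through optimal transport and generalized barycenters (Pydi and Jog, 2020; García Trillos et al., 2023). García Trillos and García Trillos (2023) and Cheng et al. (2025) study algorithms for solving one round. We study what happens when the output of each round becomes the data for the next.

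**Evolution of classifiers.** The closest results are geometric. García Trillos and Murray (2022) derive a curvature-type equation for the robust decision boundary as the attack budget grows. Bungert et al. (2024) prove that a modified iteration of adversarial training converges to weighted mean curvature flow, up to the first singular time. The data distribution is fixed in both. Garg et al. (2018) connect robust features to Laplacian eigenvectors; in our game such a feature emerges from the dynamics.

**Wasserstein gradient flows.** Our game is a minimizing movement scheme in the sense of Jordan et al. (1998). For the logistic loss, the energy is the mutual information between covariate and label. Wibisono and Jog (2018) study this quantity along a prescribed diffusion. Contraction estimates for such flows rest on displacement convexity or semiconvexity (Ambrosio et al., 2005; Conger et al., 2024), and Proposition 3 below shows that they fail here. Multispecies schemes with other energies are analyzed by Ducasse et al. (2021) and by Cancès et al. (2017), who impose a fixed total density as a constraint. We impose no constraint on the total density.

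### 1.2 Problem Setup

Let $X$ be a separable Hilbert space or the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, and let $Y$ be a Polish label space. Given a measurable loss $\ell\ge0$ and a model class $\mathcal F$ containing the constants, define
$$\mathcal R(\pi):=\inf_{f\in\mathcal F}\ \mathbb E_{(x,y)\sim\pi}\,\ell(f(x),y).$$
Unless stated otherwise, $\mathcal F$ contains all measurable maps, so $\mathcal R$ is the Bayes risk. The label-preserving Wasserstein distance is
$$W^2(\pi,\pi'):=\min\big\{\mathbb E\,\mathrm{dist}(x,x')^2:\ (x,y)\sim\pi,\ (x',y)\sim\pi'\big\}.$$

**Game and equilibria.** In round $k$ the learner minimizes, and the adversary maximizes,
$$\mathcal U_k(f,\pi):=\mathbb E_\pi\,\ell(f(x),y)-\tfrac1{2\gamma}W^2(\pi,\pi_k).$$
A *play* is a sequence satisfying
$$\pi_{k+1}\in\operatorname*{argmax}_\pi\ \mathcal R(\pi)-\tfrac1{2\gamma}W^2(\pi,\pi_k).\tag{1}$$
A distribution is an *equilibrium* if the constant sequence at it is a play. We write $\mu_k$ for the covariate marginal of $\pi_k$, and $\mu:=\mu_0$.

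**Classification losses.** When $Y=\{1,\dots,m\}$, let $p_k(x)$ be the vector of class probabilities under $\pi_k$. Let $P$ be the vector of label frequencies, which never changes.

**Assumption 1 (Loss).** Predictions lie in the open probability simplex. The loss is smooth and proper, meaning that $q\mapsto\sum_yp_y\ell(q,y)$ is minimized at $q=p$. Moreover, one of the following holds:

- $\ell(q,y)=-\log q_y$, the multiclass logistic loss;
- $m=2$, and $h(p_1):=\sum_yp_y\ell(p,y)$ satisfies $h''<0$.

Under this assumption $p_k$ is the Bayes optimal model, and there is a smooth function $a>0$ such that
$$-\nabla_x\,\ell(p(x),y)=a(p(x))\,\nabla\log p_y(x)\tag{2}$$
for every smooth $p(\cdot)$. For the logistic loss, $a=1$. For $m=2$, properness gives $\sum_yp_y\,\partial\ell(p,y)=0$ and $h'=\ell(p,1)-\ell(p,2)$, where $\partial$ is the derivative in $p_1$. Hence $a=-p_1p_2h''$. For example, the square loss has $a=2p_1p_2$, and the exponential loss of boosting has $a=1/(2\sqrt{p_1p_2})$.

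**Adversarial dynamics.** An elementary formal calculation suggests the limit as $\gamma\to0$. A point with label $y$ moves with velocity $\nabla_x\ell(p(x),y)$. By (2), the flux of class $y$ is $-\mu\,a(p)\nabla p_y$. These fluxes sum to zero, so $\mu$ should stay fixed and the model should solve
$$\partial_t\bar p=\frac1\mu\,\nabla\cdot\big(\mu\,a(\bar p)\,\nabla\bar p\big),\qquad\bar p(0)=p_0.\tag{3}$$
For the logistic loss this is the heat equation of $L_\mu:=\Delta+\nabla\log\mu\cdot\nabla$. The substance of this paper is to show that the actual game (1) behaves this way, at a fixed stepsize and for all time.

## 2 Main Results

### 2.1 Adversarial Shifts: Invariance and Diffusion

The first result requires no regularity of the loss or the data. It covers regression as well as classification.

**Theorem 1 (Invariance).** *Suppose that $\mu$ has a finite second moment, and that the best constant prediction has finite risk $\mathcal R_\emptyset$. Put $G:=\mathcal R_\emptyset-\mathcal R(\pi_0)$. For every $\gamma>0$ and every play, $\mu_k$ converges in $W_2$, and*
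$$\sup_{k\ge0}\ W_2^2(\mu_k,\mu)\le2\gamma G.$$
*If $X$ is a Hilbert space, then $\mu_k$ decreases in the convex order.*

*If instead $X=\mathbb R^d$ and $\mathcal F$ is only closed under precomposition with affine maps, then the mean of $\mu_k$ is constant, and $\mathrm{Cov}(\mu)-\mathrm{Cov}(\mu_k)$ is positive semidefinite with trace at most $2\gamma G$.*

**Remark.** For the logistic loss and an unrestricted learner, $G$ is the mutual information, so the bound is at most $2\gamma\log m$ in every dimension. The convex order also shows that this adversary never extrapolates: all covariates remain in the closed convex hull of the original support. The last statement of the theorem applies to linear models and to fully connected networks of any depth.

We now turn to the main result.

**Theorem 2 (Diffusion and equilibrium).** *Let $X=\mathbb T^d$, and let Assumption 1 hold. Suppose that $\mu$ has a smooth positive density, and that $p_0$ is smooth and positive. There are $\gamma_0,c,C>0$, depending on $\pi_0$ and $\ell$, such that the following holds for $\gamma\le\gamma_0$.*

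*There is exactly one play, and $(p_{k+1},\pi_{k+1})$ is a Nash equilibrium of $\mathcal U_k$. For all $k\ge0$,*
$$\|\mu_k-\mu\|_{C^1}+\|p_k-\bar p(k\gamma)\|_{L^2}\le C\gamma,\qquad\|p_k-P\|_\infty\le Ce^{-ck\gamma}.\tag{4}$$
*The densities $\mu_k$ converge in $C^1$ to a limit $\mu_\infty$, and $\pi_k$ converges to the equilibrium $\mu_\infty\otimes P$.*

*For the logistic loss, let $(Z_0,y)\sim\pi_0$ and $\mathrm dZ_t=\nabla\log\mu(Z_t)\,\mathrm dt+\sqrt2\,\mathrm dB_t$, where $B$ is an independent Brownian motion. Then*
$$\sup_{k\ge0}\ \mathrm{TV}\big(\pi_k,\ \mathrm{Law}(Z_{k\gamma},y)\big)\le C\gamma.\tag{5}$$

**Remark.** Every move of the adversary is deterministic, depends on the label, and is optimal against the learner. Yet by (5), the accumulated effect is reproduced by noise that sees neither the label nor the learner. Within Assumption 1 this linearity is special to the logistic loss, since a constant $a$ in (2) forces that loss up to scaling and additive constants.

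The attack is also hard to detect. By (4), $\chi^2(\mu_k\,\|\,\mu)=O(\gamma^2)$. Thus any test based on unlabeled data needs $\Omega(\gamma^{-2})$ samples, even after all information about the label has been erased.

The next result shows why Theorem 2 does not follow from the formal calculation. The game has many other equilibria, and they lie within about one step of the data.

**Proposition 3 (Nearby equilibria).** *In the setting of Theorem 2, for all small $\gamma$ there is a distribution $\tilde\pi$ with $W(\tilde\pi,\pi_0)\le C\gamma$ from which the only play is constant. Its class probabilities are within $C\gamma$ of $p_0$ on its support. It is obtained by rounding the covariates to a grid of width $\Theta(\gamma)$.*

### 2.2 Impact on the Learner: Directional Convergence

The signal $p_k-P$ tends to zero, but its direction still determines how the learner ranks points. Let $\lambda$ be the smallest positive eigenvalue of $-L_\mu$ on $L^2(\mu)$, and let $\psi$ be a corresponding unit eigenfunction. Thresholding $\psi$ is the population version of spectral clustering (Shi and Malik, 2000).

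**Theorem 4 (Directional convergence).** *In the setting of Theorem 2, suppose that $\lambda$ is simple, and put $a_\star:=a(P)$. The limit*
$$\beta:=\lim_{t\to\infty}e^{a_\star\lambda t}\int\bar p(t)\,\psi\,\mathrm d\mu\ \in\mathbb R^m$$
*exists. For the logistic loss, $\beta=\int p_0\,\psi\,\mathrm d\mu$. If $\beta_y\neq0$, then for every sufficiently small fixed $\gamma$, as $k\to\infty$,*
$$\Big|\Big\langle\frac{p_{k,y}-P_y}{\|p_{k,y}-P_y\|},\ \psi^\gamma\Big\rangle\Big|\ \ge\ 1-O(e^{-ck\gamma}).$$
*Here the norm and inner product are those of $L^2(\mu_\infty)$. The function $\psi^\gamma$ is the first nonconstant unit eigenfunction of $-L_{\mu_\infty}$, and $\|\psi^\gamma-\psi\|\le C\gamma$ for a suitable choice of sign.*

**Remark.** Up to $O(\gamma)$ and a sign, the limiting direction depends on neither the labels nor the loss. For two balanced classes, the Bayes classifier converges in measure to $\pm\operatorname{sign}\psi^\gamma$ on $\{\psi^\gamma\neq0\}$. The square and logistic losses, which lead to different directions in Liang (2024), lead to the same direction here.

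For the logistic loss, $\beta_y\ne0$ only asks that the label have nonzero correlation with $\psi$. For other binary losses and weak signals, $\beta=\int p_0\psi\,\mathrm d\mu+O(\|p_0-P\|_{L^2}^2)$; see Appendix A.3.

### 2.3 An Illustration

Take the logistic loss, the uniform distribution on $\mathbb T^2$, an integer $N\ge2$, and
$$p_{0,1}(x)=0.5+0.4\cos(2\pi Nx_1)+0.01\cos(2\pi x_2).$$
Equation (3) multiplies the two features by $e^{-4\pi^2N^2t}$ and $e^{-4\pi^2t}$. By Theorem 2, for small $\gamma$ the weak feature overtakes the strong one after about $\log(40)/(4\pi^2(N^2-1)\gamma)$ rounds. The covariates remain uniform up to $O(\gamma)$ throughout.

### 2.4 Intuition of the Proof

Theorem 1 comes from a centroid condition, as in vector quantization (Lloyd, 1982). The adversary could replace each perturbed point by the average of the clean points sent there. This costs less and cannot help the learner. An optimal attack therefore has conditionally centered displacements. Once the labels are hidden, these add up like martingale increments.

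For Theorem 2, the danger is that the covariate density develops thin gaps, which can stop the diffusion as in Proposition 3. Wasserstein bounds cannot exclude such gaps, and the dynamics do not smooth the covariate density. We must therefore propagate its regularity through infinitely many rounds.

We measure the derivatives of each class log-density in an $L^2$ norm weighted by that same density. This borrows the entropy symmetrization of hyperbolic–parabolic systems (Kawashima and Shizuta, 1988). With this weight, the adversary's transport is an isometry. The worst remaining term pairs the unsmoothed marginal with two extra derivatives of the model. It cancels to leading order because $\sum_yp_y\nabla\log p_y=0$.

The resulting growth rate of the high norm is a power of a low norm of $\nabla p_k$ (Lemma 6). As long as the high norm is bounded, the play tracks (3), and this low norm decays exponentially (Lemma 7). The total growth is thus finite, and the two estimates close an induction over all rounds.

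## 3 Discussion and Future Work

The generative game has an approximate invariant, the covariate distribution. For smooth data it selects an equilibrium, independence of covariates and labels, and typically approaches it along the spectral clustering direction. Several questions remain.

**Rough data.** Theorems 2 and 4 assume smooth positive densities on the torus, and their constants depend on the data and the dimension. Proposition 3 shows that some restriction is needed. We do not know whether discontinuous class probabilities can be allowed.

**Other adversaries.** The centroid argument uses the quadratic transport cost. Hard perturbation budgets are not covered, and Theorem 2 does not include the 0–1 loss.

**Imperfect learners.** Each round here is solved exactly at the population level. It would be useful to know how many samples, and how much model capacity, are needed before the diffusion appears.

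## Appendix A. Proofs

**Notation.** On $\mathbb T^d$, let $\|\cdot\|_j$ denote the $H^j$ norm and $|\cdot|_j$ the $C^j$ norm. Fix
$$s:=2d+18,\qquad r:=s/2+2,\qquad\theta:=2/(s+1).$$
Then $H^{s-2}\subset C^r$ and $H^{s/4}\subset C^4$. In each Leibniz or chain-rule expansion below, at most one factor per term has derivative order above $r$. We bound that factor in $L^2$ and the others in $L^\infty$.

We describe a joint distribution by its class log-densities $u=(u_y)_{y\le m}$. Thus $\rho_y=e^{u_y}$, the covariate density is $\sum_y\rho_y$, and the class probabilities are $\mathrm{softmax}(u)$. Define
$$E(u):=1+\sum_{|\alpha|=s}\sum_y\int(\partial^\alpha u_y)^2e^{u_y}.$$
If $|u|_r\le A$, then $\|u\|_s^2\le C_AE(u)$. All constants may depend on $d,m,\ell,\pi_0$, but never on $\gamma$ or $k$.

**The limit equation.** We use the following classical fact (Ladyzhenskaya et al., 1968, Chapters III–V). Consider a scalar equation of the form (3) with smooth data, where $a$ is smooth and positive on the range of the initial datum. It has a unique global smooth solution. The solution stays in that range, and each of its $C^j$ norms is bounded uniformly in time.

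This applies to every component of $\bar p$ for the logistic loss, and to $\bar p_1$ when $m=2$. Since $\int\bar p\,\mathrm d\mu=P$, testing (3) with $\bar p-P$ and using the Poincaré inequality gives exponential decay in $L^2$. By interpolation and (3),
$$|\bar p(t)-P|_j+|\partial_t^2\bar p(t)|_0\le C_je^{-c_jt}\qquad\text{for every }j.\tag{6}$$

### A.1 Proofs in Section 2.1

**Proof of Theorem 1.** Comparing $\pi_{k+1}$ with $\pi_k$ in (1) gives
$$W^2(\pi_{k+1},\pi_k)\le2\gamma\big(\mathcal R(\pi_{k+1})-\mathcal R(\pi_k)\big).\tag{7}$$
The label marginal is fixed, so the nondecreasing sequence $\mathcal R(\pi_k)$ is bounded by $\mathcal R_\emptyset$.

Take an optimal triple with $(x,y)\sim\pi_k$ and $(x',y)\sim\pi_{k+1}$. Write $x=x'+\xi$, where $|\xi|=\mathrm{dist}(x,x')$. Put $g(x'):=x'+\mathbb E[\xi\,|\,x']$, and let $\hat\pi$ be the law of $(g(x'),y)$. Since $f\circ g\in\mathcal F$ for every $f\in\mathcal F$, we have $\mathcal R(\hat\pi)\ge\mathcal R(\pi_{k+1})$. On the other hand,
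$$W^2(\hat\pi,\pi_k)\le\mathbb E\big|\xi-\mathbb E[\xi\,|\,x']\big|^2=W^2(\pi_{k+1},\pi_k)-\mathbb E\big|\mathbb E[\xi\,|\,x']\big|^2.$$
The optimality of $\pi_{k+1}$ forces $\mathbb E[\xi\,|\,x']=0$. In a Hilbert space, Jensen's inequality now gives the convex order.

Fix $j<n$ and draw $z_n\sim\mu_n$. For $k=n-1,\dots,j$, draw $\xi_k$ from the round-$k$ conditional law of $\xi$ given $x'=z_{k+1}$, and set $z_k:=z_{k+1}+\xi_k$. Then $z_k\sim\mu_k$, and each $\xi_k$ is centered given all previous draws. By orthogonality and (7),
$$W_2^2(\mu_j,\mu_n)\le\sum_{k=j}^{n-1}\mathbb E|\xi_k|^2\le2\gamma\big(\mathcal R(\pi_n)-\mathcal R(\pi_j)\big).$$
This proves the bound and shows that $(\mu_k)$ is Cauchy.

For the last statement, replace $\mathbb E[\xi\,|\,x']$ by the best affine predictor of $\xi$ from $x'$. The same comparison shows that $\xi$ is centered and uncorrelated with $x'$. Hence the mean is preserved, and $\mathrm{Cov}(\mu_k)-\mathrm{Cov}(\mu_{k+1})=\mathbb E\,\xi\xi^\top$. Sum over $k$ and use (7). ∎

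**Proof of Theorem 2.** We use Lemmas 5–7 of Appendix A.2. Let $\bar u(t):=\log(\mu\bar p(t))$ and $A:=1+\sup_t|\bar u(t)|_r$. By (6), there are constants with $|\nabla\log\bar p(t)|_{r-1}\le\bar Ce^{-\bar ct}$. Let $C_A$ be large enough for both Lemma 6 and the bound $\|u\|_s^2\le C_AE(u)$. Set
$$B:=1+\frac{\bar C^\theta}{\theta\bar c},\qquad M^2:=C_A\,e^{C_AB}E(u_0).$$
These numbers depend only on $\pi_0$ and $\ell$. We choose $\gamma_0$ afterwards, depending on $M$.

We claim that Lemma 5 can be applied in every round, and that $\|u_k\|_s\le M$ for all $k$. The bound holds for $k=0$. Suppose that it holds for $k<n$. Lemma 5 then defines $u_n$, and $\|u_k\|_s\le C_M$ for $k\le n$. Lemma 7 and (6) give, for $k\le n$,
$$\|u_k-\bar u(k\gamma)\|_0\le C_M\gamma,\qquad\|\log p_k-\log\bar p(k\gamma)\|_0\le C_M\min\{\gamma,e^{-c_Mk\gamma}\}.$$
Apply the interpolation inequality $|w|_r\le C\|w\|_0^{2/s}\|w\|_s^{1-2/s}$ to both differences, and bound the minimum by the geometric mean. For small $\gamma$ we obtain $|u_k|_r\le A$, and
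$$b_k:=|\nabla\log p_k|_{r-1}\le\bar Ce^{-\bar ck\gamma}+C_M\gamma^{1/s}e^{-c_Mk\gamma/s}.$$
Consequently,
$$\sum_{k=1}^n\gamma b_k^\theta\le\frac{\bar C^\theta}{\theta\bar c}+C_M\gamma^{\theta/s}\le B,$$
provided that $\gamma\le\gamma_0$, where $\gamma_0$ does not depend on $n$. Lemma 6 now gives $E(u_n)\le e^{C_AB}E(u_0)$. Hence $\|u_n\|_s\le M$, which proves the claim.

Uniqueness of the play and the Nash property follow from Lemma 5. The bounds (4) and the $C^1$ convergence of $\mu_k$ follow from Lemma 7. The limit $\mu_\infty\otimes P$ has the largest possible Bayes risk $\mathcal R_\emptyset$, so it is an equilibrium.

Finally, $Z_t$ has generator $L_\mu$ and is reversible with respect to $\mu$. Thus $(Z_t,y)$ has class densities $\mu\,e^{tL_\mu}p_{0,y}$. For the logistic loss these equal $\mu\,\bar p_y(t)$, so (5) follows from (4). ∎

**Proof of Proposition 3.** Let $z(x)$ be the nearest point to $x$ in a grid of width $w$, where $1/w$ is an integer. Let $\tilde\pi$ be the law of $(z(x),y)$ under $\pi_0$.

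The class probability vector $\tilde p(z)$ is an average of $p_0$ over the cell of $z$. It is therefore within $Cw$ of $p_0(z)$, and lies in a fixed compact subset of the open simplex. Hence each $\ell(\tilde p(\cdot),y)$ is $\Lambda$-Lipschitz on the grid, with $\Lambda\ge1$ independent of $w$. Choose $w\in(8\Lambda\gamma,16\Lambda\gamma]$. The two closeness claims follow.

Let the learner use $f(x'):=\tilde p(z(x'))$. Moving a grid point $z$ within its own cell gains nothing and has a positive cost. Moving it to another cell requires a distance $t\ge w/2$, and then $\mathrm{dist}(z(x'),z)\le2t$. The net gain is at most $2\Lambda t-t^2/(2\gamma)<0$. Therefore $\mathcal R(\pi)-W^2(\pi,\tilde\pi)/(2\gamma)<\mathcal R(\tilde\pi)$ for every $\pi\ne\tilde\pi$. ∎

### A.2 Technical Lemmas for Section 2.1

**Lemma 5 (One round).** *Let $\pi$ have class log-densities $u$ with $\|u\|_s\le M$. For $\gamma$ small depending on $M$, there is $u'$ with $\|u'\|_s\le C_M$ and $p':=\mathrm{softmax}(u')\in H^{s+2}$ such that*
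$$u'_y=u_y\circ T_y+\log\det\nabla T_y,\qquad T_y:=\mathrm{Id}+\gamma\nabla\varphi_y,\qquad\varphi_y:=-\ell(p',y).\tag{8}$$
*The corresponding distribution $\pi'$ is the unique solution of (1) started at $\pi$, and $(p',\pi')$ is a Nash equilibrium of that round.*

**Proof.** *Reformulation.* Let $\Pi$ be the orthogonal projection of $\mathbb R^m$ onto the vectors with zero sum. We solve for $z=\Pi u'$, regarding $\varphi$, $T$ and $a$ as functions of $z$ through $\mathrm{softmax}(z)$. Put $z_0:=\Pi u$ and $a_0:=a(\mathrm{softmax}(z_0))$. For a small matrix $F$, let $Q(F):=\log\det(I+F)-\operatorname{tr}F$.

By (2), $\Pi\Delta\varphi=\nabla\cdot(a\nabla z)$. The projection of (8) is therefore
$$(1-\gamma a_0\Delta)z=\mathcal G(z):=\Pi\big[u\circ T+Q(\gamma\nabla^2\varphi)\big]+\gamma(a-a_0)\Delta z+\gamma\nabla a\cdot\nabla z,$$
where the bracket is evaluated label by label.

*Linear estimate.* Write $[z]_j:=\|z\|_j+\gamma\|z\|_{j+2}$, so that $\sqrt\gamma\|z\|_{j+1}\le C[z]_j$. The equation $(1-\gamma a_0\Delta)z=g$ is equivalent to the coercive problem $z/a_0-\gamma\Delta z=g/a_0$. Its unique solution satisfies
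$$[z]_j\le C'_M\|g\|_j,\qquad0\le j\le s.\tag{9}$$
For $j=0$, test with $z$, and then read off $\gamma\Delta z$ from the equation. For larger $j$, differentiate and use induction. The commutator with $1/a_0\in H^s$ has $L^2$ norm at most $C_M\|z\|_{j-1}$.

*Contraction.* Let $K:=C'_M(2M+1)$, and define
$$\mathcal B:=\big\{z=\Pi z:\ [z]_s\le K,\ \|z-z_0\|_{s-2}\le\sqrt\gamma\big\}.$$
This set is complete in the norm $[\cdot]_0$. By (9), it contains $(1-\gamma a_0\Delta)^{-1}z_0$ for small $\gamma$. On $\mathcal B$,
$$\|\varphi\|_s+\sqrt\gamma\|\varphi\|_{s+1}+\gamma\|\varphi\|_{s+2}\le C_M,\qquad|a-a_0|_0\le C_M\sqrt\gamma.$$
Since $Q$ vanishes to second order at zero, for $z,\tilde z\in\mathcal B$ we get
$$\|\mathcal G(z)\|_s\le2M+C_M\sqrt\gamma,\qquad\|\mathcal G(z)-z_0\|_{s-2}\le C_M\gamma,$$
$$\|\mathcal G(z)-\mathcal G(\tilde z)\|_0\le C_M\big(\gamma\|z-\tilde z\|_1+\gamma^{3/2}\|z-\tilde z\|_2\big)\le C_M\sqrt\gamma\,[z-\tilde z]_0.$$
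In the first bound, $2M$ accounts for the terms $(\partial^\alpha u)\circ T$. Every other term is bounded by $C_M(\gamma+\gamma\|z\|_{s+1}+\gamma^{3/2}\|z\|_{s+2})$.

Let $z^+:=(1-\gamma a_0\Delta)^{-1}\mathcal G(z)$. Then
$$(1-\gamma a_0\Delta)(z^+-z_0)=\mathcal G(z)-z_0+\gamma a_0\Delta z_0.$$
By (9), for small $\gamma$ the map $z\mapsto z^+$ sends $\mathcal B$ into itself and is a contraction. At its fixed point, define $u'$ by the right side of (8). Then $\Pi u'=z$, so (8) holds, and $\|u'\|_s\le C_M$.

*Verification.* For small $\gamma$ we have $\gamma\|\nabla^2\varphi_y\|_{\rm op}\le1/2$ everywhere. Thus $T_y$ is a diffeomorphism, and (8) says that it pushes $e^{u'_y}$ to $e^{u_y}$.

The function $x'\mapsto-\varphi_y(x')-|x'-x|^2/(2\gamma)$ is strictly concave on $\mathbb R^d$, with maximizer $T_y^{-1}(x)$. Hence $\pi'$ is the adversary's unique best response to $p'$. By properness, $p'$ is a best response to $\pi'$. Writing $\mathcal U$ for the payoff of this round, every $\hat\pi\neq\pi'$ satisfies
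$$\inf_f\mathcal U(f,\hat\pi)\le\mathcal U(p',\hat\pi)<\mathcal U(p',\pi')=\inf_f\mathcal U(f,\pi').$$
So $\pi'$ is the unique solution of (1). ∎

**Lemma 6 (Energy estimate).** *In Lemma 5, suppose also that $|u|_r,|u'|_r\le A$. Put $b:=|\nabla\log p'|_{r-1}$. For $\gamma$ small depending on $M$ and $A$,*
$$E(u')\le(1+C_A\gamma b^\theta)\,E(u),$$
*where $C_A$ does not depend on $M$.*

**Proof.** Here $\lesssim$ hides constants depending only on $A,d,m,\ell$. Write $\rho'_y=e^{u'_y}=\mu'p'_y$, $v:=\log p'$ and $a:=a(p')$. Set
$$S^2:=E(u)+E(u'),\qquad D_-:=\|\nabla v\|_{s-1},\qquad D:=\|\nabla v\|_s,\qquad D_+:=\|\nabla v\|_{s+1}.$$
Then $b\lesssim1$, and $\|u\|_s+\|u'\|_s+D_-\lesssim S$. If $g$ is a smooth function of $v$, such as $\varphi$, $p'$ or $a$, then $|\nabla g|_{r-1}\lesssim b$ and $\|\nabla g\|_j\lesssim\|\nabla v\|_j$ for $j\le s+1$.

Fix $|\alpha|=s$. Let $U:=\partial^\alpha u$, $U':=\partial^\alpha u'$, $V:=\partial^\alpha v$ and $N:=\partial^\alpha\log\mu'$. Thus $U'_y=V_y+N$.

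*Differentiating (8).* We omit the label and use four facts.

1. The chain rule gives
$$\partial^\alpha(u\circ T)=U\circ T+\gamma(\nabla u\circ T)\cdot\nabla\partial^\alpha\varphi+R_1.$$
Each term of $R_1$ is a derivative of $u$, composed with $T$, times one or more factors $\gamma\partial^\sigma\varphi$ with $2\le|\sigma|\le s$. If the factor of order above $r$ comes from $\varphi$, the term is $\lesssim\gamma D_-$ in $L^2$. Otherwise it is $\lesssim\gamma bS$.
2. We have $\log\det\nabla T=\gamma\Delta\varphi+Q(\gamma\nabla^2\varphi)$, and $\|\partial^\alpha Q(\gamma\nabla^2\varphi)\|_0\lesssim\gamma^2bD_+$.
3. By (2), $\nabla\partial^\alpha\varphi=\partial^\alpha(a\nabla v)=a\nabla V+R_2$, with $\|R_2\|_1\lesssim bD$.
4. Differentiating (8) once gives $|\nabla u\circ T-\nabla u'|_0\lesssim\gamma b$.

Together, these facts give
$$U'_y=U_y\circ T_y+\frac\gamma{\rho'_y}\nabla\cdot(\rho'_y\,a\,\nabla V_y)+R_y,\qquad\|R_y\|_0\lesssim\gamma(bS+bD+D_-)+\gamma^2bD_+.\tag{10}$$
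Solving (10) for $\gamma a\Delta V_y$ and summing over $\alpha$ and $y$ yields $\gamma D_+\lesssim S+\gamma D+\gamma^2D_+$. Since $D\lesssim(D_-D_+)^{1/2}$, it follows that $\gamma D_+\lesssim S$ for small $\gamma$. Therefore
$$\|R_y\|_0\lesssim\gamma(bS+bD+D_-).$$

*Testing.* Multiply (10) by $\rho'_yU'_y$, integrate, and sum over $y$. Because $T_y$ pushes $\rho'_y$ to $\rho_y$,
$$\int\rho'_y\,U'_y\,(U_y\circ T_y)\le\frac12\int\rho'_y(U'_y)^2+\frac12\int\rho_yU_y^2.$$
The diffusion term equals
$$-\gamma\sum_y\int\rho'_y\,a\,|\nabla V_y|^2+\gamma\int N\,\nabla\cdot\Big(\mu'a\sum_yp'_y\nabla V_y\Big).$$
Now apply $\partial^\alpha$ to the identity $\sum_yp'_y\nabla v_y=0$. It expresses $\sum_yp'_y\nabla V_y$ as a sum of terms in which at least one derivative falls on $p'_y$. Hence
$$\Big\|\sum_yp'_y\nabla V_y\Big\|_1\lesssim bD,$$
and the term containing $N$ is $\lesssim\gamma SbD$.

Since $\nabla v$ has mean zero, its derivatives of order $s$ control $D$. Summing over $\alpha$ gives
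$$E(u')-E(u)+c_A\gamma D^2\le C_A\gamma S\,(bS+bD+D_-).$$

*Absorption.* By interpolation, $D_-\lesssim b^{1/s}D^{1-1/s}$. Using Young's inequality, $S\ge1$ and $b\lesssim1$, for every $\varepsilon>0$ we get
$$S(bS+bD+D_-)\le\varepsilon D^2+C_{A,\varepsilon}\,b^\theta S^2.$$
Thus $E(u')-E(u)\lesssim\gamma b^\theta\big(E(u)+E(u')\big)$. The claim follows for small $\gamma$. ∎

**Lemma 7 (Tracking).** *Suppose that $u_1,\dots,u_n$ are generated from $u_0$ by Lemma 5, with $\|u_k\|_s\le M$ for $k<n$. Let $q_k:=p_k-P$ and $\delta_k:=\|q_k\|_0$. For $\gamma$ small depending on $M$, and $1\le k\le n$,*
$$|q_k|_4\le C_M\delta_k^{3/4},\qquad|\mu_k-\mu_{k-1}|_1\le C_M\gamma^2\delta_k^{3/2},\tag{11}$$
$$\Big|q_k-q_{k-1}-\frac\gamma{\mu_k}\nabla\cdot\big(\mu_k\,a(p_k)\nabla q_k\big)\Big|_0\le C_M\gamma^2\delta_k^{3/2},\tag{12}$$
$$\delta_k\le C_Me^{-c_M(k-j)\gamma}\delta_j\qquad(0\le j\le k),\tag{13}$$
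$$|\mu_k-\mu|_1+\|p_k-\bar p(k\gamma)\|_0\le C_M\gamma.\tag{14}$$
*Neither the constants nor the threshold on $\gamma$ depend on $n$.*

**Proof.** All constants in this proof may depend on $M$. By Lemma 5, $\|u_k\|_s\le C$ for $k\le n$. The first bound in (11) follows from $H^{s/4}\subset C^4$ and interpolation.

*Consistency.* Fix a round and a label, so that $\rho=(\mathrm{Id}+\gamma\nabla\varphi)_\#\rho'$. Taylor expansion against a test function gives
$$\rho=\rho'-\gamma\nabla\cdot(\rho'\nabla\varphi)+\int_0^\gamma(\gamma-\tau)\sum_{i,j}\partial_i\partial_j\Big[(\mathrm{Id}+\tau\nabla\varphi)_\#\big(\rho'\,\partial_i\varphi\,\partial_j\varphi\big)\Big]\mathrm d\tau.$$
The bracket has $C^3$ norm at most $C|\nabla\varphi|_3^2\le C|p'-P|_4^2$. By (2),
$$\big|\mu_kp_k-\mu_{k-1}p_{k-1}-\gamma\nabla\cdot\big(\mu_k\,a(p_k)\nabla p_k\big)\big|_1\le C\gamma^2\delta_k^{3/2}.$$
Summing over the labels cancels the divergence term and proves (11). Then (12) follows from
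$$\mu_k(p_k-p_{k-1})=\mu_kp_k-\mu_{k-1}p_{k-1}-(\mu_k-\mu_{k-1})p_{k-1}.$$

*Decay.* Let $e_k:=\int|q_k|^2\mu_k$, which is comparable to $\delta_k^2$. The label frequencies are preserved, so $\int q_k\mu_k=0$. Test (12) with $\mu_kq_k$. The Poincaré inequality and (11) give
$$(1+c\gamma-C\gamma^2)\,e_k\le(1+C\gamma^2)\,e_{k-1}.$$
This proves (13). Summing (11) then gives $|\mu_k-\mu|_1\le C\gamma$.

*Comparison.* By these bounds, replacing $\mu_k$ by $\mu$ in (12) leaves a total error $O(\gamma^2e^{-ck\gamma})$. By (6), the sequence $\bar p_k:=\bar p(k\gamma)$ satisfies the same recursion with an error of the same order. Thus $g_k:=p_k-\bar p_k$ obeys
$$g_k-g_{k-1}=\frac\gamma\mu\nabla\cdot\Big(\mu\,a(p_k)\nabla g_k+\mu\big(a(p_k)-a(\bar p_k)\big)\nabla\bar p_k\Big)+O(\gamma^2e^{-ck\gamma}).$$
Test with $\mu g_k$. Since $|\nabla\bar p_k|_0\le Ce^{-ck\gamma}$, Young's inequality absorbs the terms containing $\nabla g_k$. In the norm of $L^2(\mu)$, we obtain
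$$\|g_k\|\le\|g_{k-1}\|+C\gamma e^{-ck\gamma}\big(\|g_k\|+\gamma\big).$$
As $g_0=0$ and $\sum_k\gamma e^{-ck\gamma}\le C$, the discrete Grönwall inequality gives (14). ∎

### A.3 Proofs in Section 2.2

**Proof of Theorem 4.** By the proof of Theorem 2, Lemma 7 holds for all $k$. We work in $L^2(\mu_\infty)$.

*Linearization.* Equations (11) and (13) give $|\mu_k-\mu_\infty|_1\le C\gamma\delta_k^{3/2}$. In (12), replace $\mu_k$ by $\mu_\infty$ and $a(p_k)$ by $a_\star$. Since $|q_k|_2^2\le C\delta_k^{3/2}$, this yields
$$q_k=(1-\gamma a_\star L_{\mu_\infty})^{-1}(q_{k-1}+\gamma\varepsilon_k),\qquad\|\varepsilon_k\|\le C\delta_k^{3/2}.\tag{15}$$

Let $\lambda^\gamma\le\lambda_2^\gamma$ be the first two positive eigenvalues of $-L_{\mu_\infty}$. Since $|\mu_\infty-\mu|_1\le C\gamma$, the min-max principle places them within $C\gamma$ of those of $-L_\mu$. They are therefore uniformly separated for small $\gamma$. Moreover, $\|(L_{\mu_\infty}+\lambda)\psi\|\le C\gamma$. Expanding $\psi$ in the eigenbasis of $L_{\mu_\infty}$ gives $\|\psi^\gamma-\psi\|\le C\gamma$. Set
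$$\omega:=(1+\gamma a_\star\lambda^\gamma)^{-1},\qquad\omega_2:=(1+\gamma a_\star\lambda_2^\gamma)^{-1}.$$
Both $\omega$ and $\omega_2/\omega$ are at most $e^{-c\gamma}$.

*Sharp decay.* Decompose $q_k=m_k+\alpha_k\psi^\gamma+w_k$, where $m_k,\alpha_k\in\mathbb R^m$ and $w_k$ is orthogonal to $1$ and $\psi^\gamma$. The mean is negligible:
$$|m_k|=\Big|\int q_k(\mu_\infty-\mu_k)\Big|\le C\gamma\delta_k^{5/2}.$$
Hence $n_k:=\|q_k-m_k\|$ is comparable to $\delta_k$. By (15),
$$n_k\le\omega n_{k-1}+C\gamma\delta_k^{1/2}n_k.$$
Since $\sum_k\gamma\delta_k^{1/2}\le C$ by (13), we conclude that $\delta_k\le C\omega^k$.

*Leading mode.* Projecting (15) now gives
$$|\omega^{-k}\alpha_k-\omega^{-(k-1)}\alpha_{k-1}|\le C\gamma\omega^{k/2},$$
$$\omega^{-k}\|w_k\|\le\frac{\omega_2}\omega\,\omega^{-(k-1)}\|w_{k-1}\|+C\gamma\omega^{k/2}.$$
Therefore $\omega^{-k}\alpha_k$ converges to some $\beta^\gamma\in\mathbb R^m$, and
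$$\|\omega^{-k}q_k-\beta^\gamma\psi^\gamma\|\le Ce^{-ck\gamma},\tag{16}$$
with constants independent of $\gamma$.

*Identifying the coefficient.* Fix $t$, take $k=\lfloor t/\gamma\rfloor$, and let $\gamma\to0$. By (4),
$$\omega^{-k}\alpha_k\ \longrightarrow\ \beta(t):=e^{a_\star\lambda t}\int\bar p(t)\,\psi\,\mathrm d\mu.$$
By (16), $\limsup_{\gamma\to0}|\beta^\gamma-\beta(t)|\le Ce^{-ct}$ for every $t$. It follows that $\beta(t)$ has a limit $\beta$ as $t\to\infty$, and that $\beta^\gamma\to\beta$. For the logistic loss, (3) shows that $\beta(t)$ is constant.

If $\beta_y\neq0$, then $|\beta^\gamma_y|\ge|\beta_y|/2$ for small $\gamma$. Normalizing the $y$-th component of (16) proves the theorem. ∎

**Weak signals.** We verify the expansion of $\beta$ stated after Theorem 4. Let $m=2$, $q:=\bar p_1-P_1$, and let $\Phi$ be an antiderivative of $a$ as a function of $p_1$. Equation (3) reads $\partial_tq=L_\mu\Phi(\bar p_1)$. In $L^2(\mu)$, this gives
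$$\frac{\mathrm d}{\mathrm dt}\langle q,\psi\rangle=-a_\star\lambda\langle q,\psi\rangle+O(\|q\|^2).$$
If $|p_0-P|_0$ is small, then $a\ge\frac34a_\star$ along the solution, so $\|q(t)\|^2\le e^{-3a_\star\lambda t/2}\|q(0)\|^2$. Multiplying the last display by $e^{a_\star\lambda t}$ and integrating yields $\beta_1=\langle q(0),\psi\rangle+O(\|q(0)\|^2)$. ∎
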